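\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\free}{\OPT_{\mathrm{free}}}
\newcommand{\glob}{\OPT_{\mathrm{glob}}}
\newcommand{\pri}{\OPT_{\mathrm{pri}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tp}{top}

\title{\bf Prefix Sharing Needs Many Orders in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When prompts are built from sets of reusable chunks, the prefill cost under an unbounded prefix cache is the weight of a trie, and it depends on how each set is ordered. A structure theorem of R.~He expresses the least possible cost as a minimum over hierarchies on the requests. The same paper shows that one global chunk order can lose a factor $\Omega(k/\log k)$ against this minimum on requests of at most $k$ chunks, and asks for the true rate. We extend the structure theorem to layouts drawn from global orders and determine the worst-case loss. For unit weights and every $k\ge2$, the worst-case ratio of the best single order is exactly $(k+1)/2-1/k$. For arbitrary weights it lies between this value and $(k+1)/2$, and on $n$ chunks it is $(\frac12+o(1))n$. For unit weights we also determine the ratio, up to absolute constants, when each request chooses among $r$ global orders, for all $k$ and $r$. It is $\Theta(k/\log r)$ for $2\le r\le 2^{k/\log^*k}$, and it is still $\Theta(\log^*k)$ at $r=2^{\Theta(k)}$. A constant-factor guarantee therefore requires superexponentially many orders. Finally, for every fixed reorder window, the best randomised online ratio against an oblivious adversary lies between $(k+3)/4$ and $(k+1)/2$.
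\end{abstract}

\section{Introduction}

An LLM server with a prefix cache computes a common initial segment of two prompts only once \cite{KWO23,SGL}. Many prompts are put together from passages, tool descriptions or examples that the server may arrange as it likes. The arrangement then decides how much work is shared.

He \cite{HE26} characterised the best arrangement. The structure theorem of that paper says that an optimal layout is described by one binary hierarchy over the requests. Such a layout may use a different chunk order for every request. A global order is far simpler to operate, because any machine that knows it can lay out a request without seeing the others.

How close to the hierarchy optimum can global orders come? For one order and requests of at most $k$ chunks, \cite{HE26} places the worst-case ratio between $\Omega(k/\log k)$ and $O(k)$, and its first open problem is to close the gap. We find the exact ratio for unit weights. We then allow $r$ orders. For $r$ at least the number of requests this is the setting of the structure theorem, and for unit weights we obtain tight bounds over the whole range of $r$.

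\subsection{Contributions}

All ratios below are worst-case ratios to the hierarchy optimum, with an unbounded cache.

\begin{enumerate}
\item \textbf{A structure theorem for global orders} (Section 3). The cost of an order is the minimum, over all layouts, of trie cost plus weighted inversions. For arbitrary weights, a random order chosen without seeing the requests has expected ratio at most $(k+1)/2$.
\item \textbf{The exact price of one order} (Section 4). For unit weights and every $k\ge2$ the ratio is $(k+1)/2-1/k$. The same value holds if the order is used only to generate a hierarchy. This settles Open Problem~1 of \cite{HE26}. On $n$ chunks the ratio is $(\frac12+o(1))n$, where the known separation was $\Theta(n/\log n)$.
\item \textbf{The price of $r$ orders} (Section 5). For unit weights and all $k,r\ge2$ the ratio is
\[
\Theta\Big(1+\frac{k}{\log r}+\Lambda\Big),
\]
where $\Lambda$ is the number of logarithms needed to bring $k$ down to $\max\{1,(\log r)/k\}$.
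\item \textbf{Online layout} (Section 6). For every fixed reorder window, the optimal randomised competitive ratio against an oblivious adversary is between $(k+3)/4$ and $(k+1)/2$. This answers the worst-case question in Open Problem~3 of \cite{HE26} within a factor of two.
\end{enumerate}

\section{Problem Formulation}

An instance has a universe $U$ of $n$ chunks with positive weights $w$, and $m$ distinct nonempty requests $R_1,\dots,R_m\subseteq U$, each of size at most $k$. A \emph{layout} writes each request as a string, using each of its chunks once. Its cost is the total weight of the labels in the trie $T$ of these strings. The root is never counted as a node. For a node $v$, let $x_v$ be its label, $P_v$ the set of labels on the path from the root to $v$ inclusive, and $d_v=|P_v|$. Logarithms are to base two.

\textbf{The hierarchy optimum.} Let $\free$ be the least cost of a layout. A \emph{hierarchy} $H$ is a rooted binary tree whose leaves are the requests, and its \emph{clusters} are the leaf sets below its vertices. Let $t_x(H)$ count the maximal clusters all of whose requests contain $x$. The structure theorem \cite[Theorem~1]{HE26} states that
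\begin{equation}\label{eq:he}
\free=\min_H\sum_{x\in U}w(x)\,t_x(H).
\end{equation}

We compare three restricted optima with \eqref{eq:he}.

\begin{itemize}
\item $\glob=\min_\prec\cost(\prec)$, where $\cost(\prec)$ is the cost of sorting every request by the linear order $\prec$ on $U$.
\item $\OPT_r$ is the least cost when we choose $r$ linear orders on $U$ and sort each request by one of them. All strings go into the same trie. Thus $\OPT_1=\glob$, and $\OPT_r=\free$ for $r\ge m$.
\item $\pri=\min_\prec\sum_xw(x)t_x(H_\prec)$. The clusters of the \emph{priority hierarchy} $H_\prec$ are the classes of requests that have the same intersection with some initial segment of $\prec$.
\end{itemize}

In the trie sorted by $\prec$, the requests through a node form a cluster of $H_\prec$. Hence at least $t_x(H_\prec)$ nodes carry the label $x$, and
\[
\free\le\pri\le\glob .
\]

\section{A Structure Theorem for Global Orders}

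An order can imitate any layout if it pays for the pairs on which the two disagree. For the trie $T$ of a layout, define
\[
\inv_\prec(T)=\sum_{v\in T}\ \sum_{y\in P_v,\ y\succ x_v}w(y).
\]

\begin{theorem}[cost plus inversions]\label{thm:inv}
For arbitrary weights and every order $\prec$,
\begin{equation}\label{eq:inv}
\cost(\prec)=\min_T\big(\cost(T)+\inv_\prec(T)\big),
\end{equation}
where $T$ ranges over the tries of all layouts. If $\prec$ sorts the chunks by increasing independent exponential keys, the key of $x$ having rate $w(x)^2$, then
\begin{equation}\label{eq:rand}
\E\,\cost(\prec)\le\frac{k+1}{2}\,\min_H\sum_xw(x)\,t_x(H).
\end{equation}
\end{theorem}

\begin{proof}
Visit the nodes $v$ of $T$, parents before children, and insert the sorted string of $P_v$ into a new trie. The chunks of $P_v$ that precede $x_v$ form a prefix of the string inserted for the parent of $v$. So only $x_v$ and the chunks after it can create nodes. Every request is some $P_v$, which gives $\cost(\prec)\le\cost(T)+\inv_\prec(T)$. The trie sorted by $\prec$ has no inversions and attains equality.

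For the random order and $y\ne x$,
\[
w(y)\Pr[x\prec y]=\frac{w(y)w(x)^2}{w(x)^2+w(y)^2}\le\frac{w(x)}2 .
\]
Node $v$ therefore contributes at most $w(x_v)(d_v+1)/2$ in expectation. Take $T$ optimal and apply \eqref{eq:he}.
\end{proof}

\subsection{Consequences}

\textbf{A small instance with a linear gap.} Identity \eqref{eq:inv} suggests looking for a cheap trie in which many pairs occur in both orders. Let $A,B$ be disjoint sets of $h\ge2$ unit-weight chunks. Take the requests $A\cup\{b\}$ for $b\in B$, and $B\cup\{a\}$ for $a\in A$. Writing the single chunk last gives $\free\le4h$.

Now fix an order and a pair $(a,b)$. If $b\prec a$, take the prefix of $A\cup\{b\}$ that ends at $a$. Otherwise take the prefix of $B\cup\{a\}$ that ends at $b$. The prefix determines the pair, so $\glob\ge h^2$. Here $k=h+1$ and $m=n=2h$. Every layout of every instance costs at most $m\cdot\free$. With Theorem~\ref{thm:inv}, the worst ratio for at most $m$ requests of size at most $k$ is thus $\Theta(\min\{k,m\})$.

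\textbf{Priority hierarchies can be cheaper than orders.} Section 3.1 of \cite{HE26} identifies $\glob$ with the restriction of \eqref{eq:he} to priority hierarchies. The two quantities can in fact be far apart. In the instance above, begin the order with two chunks of $A$. The requests $A\cup\{b\}$ then form one cluster, and the other requests form a union of two clusters. So $t_a\le2$ and $t_b\le3$, giving $\pri\le5h$. Open Problem~1 thus has two readings, and the next section answers both.

\section{The Exact Price of One Order}

Put
\[
\rho_k=\frac{k+1}{2}-\frac1k=\frac{(k-1)(k+2)}{2k}.
\]

\subsection{The Upper Bound}

A uniformly random order gives $(k+1)/2$. The remaining $1/k$ comes from the first level of the trie, where a chunk is paid for at most once. To collect it on every instance we adjust the random order slightly.

\begin{theorem}\label{thm:upper}
For unit weights and $k\ge2$, every instance satisfies $\glob\le\rho_k\,\free$.
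\end{theorem}

\begin{proof}
Let $T$ be an optimal trie. If $k=2$, put the depth-one labels of $T$ before all other chunks. Every request then begins with one of these labels, and both tries have one depth-two node for each request of size two. This gives the ratio $\rho_2=1$. From now on $k\ge3$.

\textbf{(i) Charges.} Given an order, let $c(v)$ count the chunks of $P_v$ that equal or follow $x_v$, and let $c'(v)=\min\{c(v),d_v-1\}$. Then $c(v)-c'(v)$ is the indicator that $x_v$ is first in $P_v$. In the proof of Theorem~\ref{thm:inv}, the insertion for $v$ creates at most $c'(v)$ nodes of depth at least two. It can create a depth-one node only when $x_v$ is first, and that node has label $x_v$. Writing $V_x$ for the nodes of $T$ labelled $x$, the order therefore costs at most $\sum_x\Phi_x$, where
\begin{equation}\label{eq:phi}
\Phi_x=\min\Big\{\sum_{v\in V_x}c(v),\ 1+\sum_{v\in V_x}c'(v)\Big\}.
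\end{equation}
It suffices to find a random order with $\E\Phi_x\le\rho_k|V_x|$ for every $x$.

\textbf{(ii) The order.} Let $\sigma_x=\sum_{v\in V_x}(k-d_v)$. Call $x$ \emph{bottom} if $\sigma_x=0$, \emph{movable} if $\sigma_x=1$, and \emph{fixed} if $\sigma_x\ge2$. Bottom chunks occur only at depth $k$, and all labels at depth at most $k-2$ are fixed. A movable chunk $x$ labels exactly one node $v_x$ of depth $k-1$, and its other nodes have depth $k$. Put $C_x=P_{v_x}\setminus\{x\}$. This is a set of $k-2$ fixed chunks.

Start from a uniformly random order $<$. Whenever a movable $x$ precedes all of $C_x$, move it to just after the first chunk of $C_x$. Chunks moved to the same place keep their relative order. Then move all bottom chunks to the end. Call the result $\prec$.

No value $c'(v)$ increases in passing from $<$ to $\prec$. This is clear if $x_v$ is bottom. Otherwise, since chunks move only later, $c(v)$ can increase only if $d_v=k$ and the label $y$ of its parent is movable and passes $x_v$. Then $x_v$ preceded all of $C_y$ under $<$. As $C_y\subseteq P_v$, the old value of $c'(v)$ was already the maximum, $k-1$.

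Under $<$ the mean of $c'(v)$ is $\rho_{d_v}$. So under $\prec$, to which all charges now refer,
\begin{equation}\label{eq:slack}
\E c'(v)\le\rho_{d_v}\le\rho_k-\tfrac12(k-d_v).
\end{equation}
For fixed $x$ this gives $\E\Phi_x\le1+\rho_k|V_x|-\sigma_x/2\le\rho_k|V_x|$. For bottom $x$ we have $\Phi_x\le|V_x|$.

\textbf{(iii) Movable chunks.} Let $x$ be movable and let $v\in V_x$ have depth $k$. We claim that
\begin{equation}\label{eq:avg}
\E\,[c(v)+c'(v)]\le2\rho_k.
\end{equation}
Write $P_v=Q\cup\{y,x\}$, where $y$ labels the parent and $Q$ consists of $k-2$ fixed chunks. Put $\delta=\frac1{k(k-1)}$ and $\delta'=\frac1{(k-1)(k-2)}>\delta$. The chunk $x$ passes a fixed chunk $z$ exactly when $x$ is first and $z$ is second in $C_x\cup\{x,z\}$ under $<$. Hence
\[
\Pr[x\prec z]=
\begin{cases}
\frac12-\delta,& z\notin C_x,\\
\frac12-\delta',& z\in C_x.
\end{cases}
\]
If $y$ is fixed, then $\E c(v)\le1+(k-1)(\frac12-\delta)=\rho_k$, and \eqref{eq:avg} follows from $c'\le c$.

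Otherwise $y$ is movable and $C_y=Q$. The relative position of $x$ and $y$ under $\prec$ depends only on the restriction of $<$ to $\{x,y\}\cup C_x\cup C_y$. Some involution of this set exchanges $x$ with $y$ and $C_x$ with $C_y$. Thus $\Pr[x\prec y]=\frac12$. If $C_x=Q$, we get $\E c(v)=\frac{k+1}2-(k-2)\delta'\le\rho_k$, and again \eqref{eq:avg} holds.

If $C_x\ne Q$, then $\E c(v)\le\frac{k+1}2-(k-2)\delta=\rho_k+\delta$. Choose $z\in C_x\setminus Q$. With probability $2\delta$, both $x$ and $z$ precede all of $Q$ under $<$. In that event $x$ still precedes all of $Q$ under $\prec$, while $y$ always follows the first chunk of $Q$. So $x$ is first in $P_v$ with probability at least $2\delta$. Hence $\E c'(v)\le\rho_k-\delta$, which proves \eqref{eq:avg}.

Finally, $x$ is never first in $P_{v_x}$, so $\E c(v_x)=\E c'(v_x)\le\rho_k-\frac12$ by \eqref{eq:slack}. Bounding the minimum in \eqref{eq:phi} by the average of its two terms gives
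\[
\E\Phi_x\le\tfrac12+\big(\rho_k-\tfrac12\big)+(|V_x|-1)\rho_k=\rho_k|V_x|.\qedhere
\]
\end{proof}

\subsection{The Matching Lower Bound}

We build instances on which every order behaves like a random one. The method, which places randomly labelled copies of a small structure on the edges of a sparse hypergraph, is due to Ne\v{s}et\v{r}il and R\"odl \cite{NR78}; see also \cite{AKL14}.

For a prime $p>q$, the \emph{lines} of $[q]\times\mathbb Z_p$ are the $p^2$ sets $\{(i,a+bi):i\in[q]\}$ with $a,b\in\mathbb Z_p$. Two lines share at most one point, and each point lies on $p$ lines.

\begin{lemma}[random copies]\label{lem:copies}
Fix $q,r\ge1$ and $\varepsilon>0$. Let $g$ be a real function of $r$-tuples of linear orders on $[q]$. Suppose that, for each tuple, the mean of $g$ over all simultaneous relabellings of $[q]$ is at least $\gamma$. For every sufficiently large prime $p$, each line can be identified with $[q]$ so that the following holds. For every $r$-tuple of orders on $[q]\times\mathbb Z_p$, the values of $g$ on its restrictions to the lines sum to at least $(\gamma-\varepsilon)p^2$.
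\end{lemma}

\begin{proof}
Choose the identifications independently and uniformly. For a fixed tuple, the sum has $p^2$ independent bounded terms, each of mean at least $\gamma$. By Hoeffding's inequality it is below $(\gamma-\varepsilon)p^2$ with probability $\exp(-\Omega(p^2))$. There are only $((qp)!)^r=\exp(O(p\log p))$ tuples.
\end{proof}

\begin{theorem}[the exact ratio]\label{thm:exact}
For every $k\ge2$, over unit-weight instances with requests of size at most $k$,
\[
\sup\frac{\pri}{\free}=\sup\frac{\glob}{\free}=\rho_k .
\]
Over instances with arbitrary weights, both suprema lie in $[\rho_k,\ \rho_k+1/k]$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:inv} and \ref{thm:upper}, only the unit-weight lower bound on $\pri$ remains.

Let $q=k-1+D$, and split $[q]$ into a \emph{core} $C$ of size $k-1$ and $D$ \emph{petals}. Given an order, let $j_y$ be the rank of the petal $y$ in $C\cup\{y\}$, and put
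\[
g=\sum_y\min\{k-j_y+1,\ k-1\}.
\]
Under random relabelling each $j_y$ is uniform on $[k]$, so $g$ has mean $D\rho_k$. Apply Lemma~\ref{lem:copies} with $r=1$ and $\varepsilon=1$. The requests are all singletons and, on each line, all sets $C\cup\{y\}$ and all nonempty subsets of $C$. Every request arises by adding one chunk to another request or to the empty set. One node per request is therefore enough, and
\[
\free\le qp+(D+2^{k-1})p^2 .
\]

Fix an order $\prec$ and a request $R=C\cup\{y\}$. Let $A$ consist of its first $\max\{j_y-1,1\}$ chunks, and let $z$ be its next chunk. The set $A$ is a request, being a singleton or a subset of $C$. The set $A\cup\{z\}$ contains $y$ and a second point of the line, so it lies in no request other than $R$.

Consider the cluster of $H_\prec$ formed by the requests that agree with $R$ on all chunks before $z$. It contains the request $A$, and $z$ splits it into $\{R\}$ and the rest. Thus $\{R\}$ is counted in $t_x(H_\prec)$ for every $x\in R\setminus A$. Since $|R\setminus A|=\min\{k-j_y+1,k-1\}$, summing over these requests gives
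\[
\sum_xt_x(H_\prec)\ge(D\rho_k-1)p^2 .
\]
Let $p\to\infty$ and then $D\to\infty$.
\end{proof}

The table compares $\rho_k$ with the ratios exhibited in \cite{HE26}. The first two were found there by computer search, and the others come from the leave-one-out family.

\begin{center}\small
\begin{tabular}{lrrrrr}\toprule
request size $k$ & 3 & 4 & 15 & 63 & 255\\ \midrule
ratio exhibited in \cite{HE26} & 1.20 & 1.50 & 2.11 & 5.41 & 16.1\\
worst-case ratio $\rho_k$ & $5/3$ & $9/4$ & 7.93 & 31.98 & 128.0\\ \bottomrule
\end{tabular}
\end{center}

\subsection{Dependence on the Number of Chunks}

The instances of Theorem~\ref{thm:exact} have $n$ much larger than $k$. The leading constant $\frac12$ survives when the ratio is measured against $n$.

\begin{theorem}\label{thm:n}
The supremum of $\glob/\free$ over instances with at most $n$ chunks is $(\frac12+o(1))n$, for unit weights and for arbitrary weights.
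\end{theorem}

\begin{proof}
Theorem~\ref{thm:inv} gives the upper bound. For the lower bound fix $\ell\ge6$ and $q=\ell^2$. Split $[q]$ into a core $C$ of size $\ell-1$ and $q-\ell+1$ petals. Let $g$ count the petals that follow at least one core chunk. Its mean is $(q-\ell+1)(1-1/\ell)\ge(1-2/\ell)q+1$. Apply Lemma~\ref{lem:copies} with $r=1$ and $\varepsilon=1$.

Let $U$ be the union of $\ell$ disjoint copies $U_1,\dots,U_\ell$ of the resulting system, so that $n'=|U|=\ell^3p$. For each line of $U_i$ and each of its petals $y$, request $(U\setminus U_i)\cup C\cup\{y\}$. Writing these three parts in turn shows that $\free\le\ell n'+\ell qp^2=(\ell+p)n'$.

Fix an order. An incidence between a line and a point $y\in U_i$ is \emph{good} if $y$ is a petal of the line, follows some chunk of its core, and is not among the first $\ell$ chunks of $U_i$. Of the $pn'$ incidences, at most $2pn'/\ell+\ell^2p$ are not good.

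Take a good incidence and a chunk $z\notin U_i$ with $z\succ y$. The prefix of the corresponding request that ends at $z$ belongs to no other request. Indeed, it contains $y$ and a core chunk, which excludes the other requests built from $U_i$. It also omits one of the first $\ell$ chunks of $U_i$, all of which precede $z$. This excludes the requests built from other copies, since they contain all of $U_i$.

Summed over all incidences, the number of such chunks $z$ is $p\binom\ell2(n'/\ell)^2$. Each incidence that is not good accounts for at most $n'$ of these. Hence
\[
\glob\ge p\,n'^2\Big(\frac12-\frac5{2\ell}-\frac{\ell^2}{n'}\Big).
\]
By the prime number theorem we can choose $p$ with $(1-o(1))n\le n'\le n$. Let $n\to\infty$ and then $\ell\to\infty$.
\end{proof}

\section{The Price of Many Orders}

Weights are all one in this section. Let $\Gamma_r(k)$ be the supremum of $\OPT_r/\free$ over instances with requests of size at most $k$. For $\beta>0$ put
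\[
\theta_0=\max\{1,\beta\},\qquad\theta_{j+1}=2^{\theta_j},\qquad
\Lambda(k,\beta)=\min\{j\ge0:\theta_j\ge k\}.
\]
Thus $\Lambda(k,1)=\log^*k$. Since $\theta_{j+1}\ge1.8\,\theta_j$, changing $k$ or $\beta$ by a constant factor changes $\Lambda$ by $O(1)$. Theorems~\ref{thm:rlow} and \ref{thm:rup} together show that, for all $k,r\ge2$ and with absolute constants,
\begin{equation}\label{eq:trade}
\Gamma_r(k)=\Theta\Big(1+\frac k{\log r}+\Lambda\Big(k,\frac{\log r}k\Big)\Big).
\end{equation}
As $\Gamma_r(k)$ is nondecreasing in $k$, we may assume in both proofs that $k$ is a power of two.

\subsection{A Lower Bound from Chains}

Different orders can share long prefixes, so we cannot simply charge for each change of order. Instead we show that a cheap run of insertions forces one of the orders to resemble the sequence in which the chunks were added.

\begin{theorem}\label{thm:rlow}
For unit weights and $k,r\ge2$, we have $\Gamma_r(k)=\Omega\big(1+k/\log r+\Lambda(k,(\log r)/k)\big)$.
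\end{theorem}

\begin{proof}
The \emph{chain} consists of the requests $[1],[2],\dots,[k]$. Given $r$ orders on $[k]$, let $F$ be the least cost of the chain using these orders. Relabel the orders by a common uniformly random permutation, so that each of them is uniformly distributed. Suppose that $\E F\ge\mu$ for every initial tuple.

Apply Lemma~\ref{lem:copies} with $q=k$, $g=F$ and $\varepsilon=1$, and put a chain on every line. Then $\free\le kp^2$. Different lines share only depth-one nodes, and each line uses at most $k$ of those. So $\OPT_r\ge(\mu-1-k)p^2$, and
\begin{equation}\label{eq:chain}
\Gamma_r(k)\ge\mu/k-2 .
\end{equation}

To bound $\E F$, take a best assignment of orders and insert $[1],\dots,[k]$ in turn. Let $c_j$ be the number of nodes created at step $j$. They have depths $j-c_j+1,\dots,j$, and $F=\sum_jc_j$.

\textbf{(i) The term $k/\log r$.} Let $\tau=\lceil\log r\rceil+1$, and let $b\le k$ be a positive multiple of $\tau$. The probability that some order puts all of $b-\tau+1,\dots,b$ in the last $\lfloor b/2\rfloor$ places of $[b]$ is at most $r2^{-\tau}\le\frac12$. If no order does so, more than $b/2$ prefixes of the string for $[b]$ contain one of these chunks. All those nodes were created in steps $b-\tau+1,\dots,b$. Summing over $b$,
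\[
\E F\ge\sum_{i=1}^{\lfloor k/\tau\rfloor}\frac{i\tau}4\ge\frac k8\Big\lfloor\frac k\tau\Big\rfloor .
\]

\textbf{(ii) One scale.} Let $\beta=(\log r)/k$ and $\bar\beta=\lceil\beta\rceil$. Define
\[
u_0=1,\qquad u_{i+1}=u_i\,2^{6+2\bar\beta u_i},\qquad s_i=k/u_i ,
\]
and let $J$ be the largest index with $u_J\le k$. Fix $i<J$, write $s=s_i$ and $s'=s_{i+1}$, and let $b\le k$ be a positive multiple of $s$.

Call a depth $d\in(b-s,b]$ \emph{tight} for an order if its first $d$ chunks within $[b]$ all lie in $[d+s'-1]$. Given the first $d-1$ chunks, this has probability at most $s'/(b-d+1)$. So $s/2$ specified depths are all tight with probability at most $(s')^{s/2}/(s/2)!\le(2es'/s)^{s/2}$. The probability that some order has at least $s/2$ tight depths is therefore at most
\[
r\,2^s\Big(\frac{2es'}s\Big)^{s/2}=r\,(e/8)^{s/2}\,2^{-\bar\beta k}\le\frac12 .
\]

Suppose that no order has so many. Let $d\in(b-s,b]$ be a depth that is not tight for the order used on $[b]$, and let $j$ be the step that created the depth-$d$ node of that string. Then $d\le j\le b$. The first $d$ chunks lie in $[j]$, so $j\ge d+s'$, and hence $c_j>j-d\ge s'$. Thus at least $s/2$ nodes were created by steps $j\in(b-s,b]$ with $c_j>s'$. The sum of $\min\{c_j,s\}$ over these steps is then at least $s/2$. Summing over the $k/s$ values of $b$,
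\begin{equation}\label{eq:scale}
\E\sum_{j:\ c_j>s_{i+1}}\min\{c_j,s_i\}\ge k/4 .
\end{equation}

\textbf{(iii) All scales.} Add \eqref{eq:scale} over $i<J$. Step $j$ contributes at most $c_j$ at the first scale where it is counted. At later scales it contributes $s_i<c_j$, and these values at least halve each time. Its total is at most $3c_j$, so $\E F\ge kJ/12$.

Put $z_i=9\bar\beta u_i$. Then $u_{i+1}\le2^{z_i}$, so $z_{i+1}\le z_i2^{z_i}\le2^{2^{z_i}}$. Also $z_0\le18\theta_0\le\theta_5$. Hence $k<z_{J+1}\le\theta_{2J+7}$, which gives $\Lambda(k,\beta)\le2J+7$. The theorem follows from the two bounds on $\E F$, from \eqref{eq:chain}, and from $\Gamma_r(k)\ge1$.
\end{proof}

\subsection{A Matching Construction}

A \emph{piece} of a rooted tree is a nonempty connected set of edges. We write $\tp\Pi$ for the highest vertex of a piece $\Pi$. The next fact is a standard form of tree partitioning (compare \cite{FRE85}).

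\begin{lemma}\label{lem:pieces}
For every integer $s\ge1$, a rooted tree with $N$ edges splits into at most $\lceil N/s\rceil$ pieces, each with fewer than $2s$ edges.
\end{lemma}

\begin{proof}
While at least $s$ edges remain, take a deepest vertex with at least $s$ edges below it. Each of its branches has at most $s$ edges. Collect whole branches until their total first reaches $s$, and remove them as one piece. Any edges left at the end form one more piece.
\end{proof}

\begin{theorem}\label{thm:rup}
For unit weights and $k,r\ge2$, we have $\Gamma_r(k)=O\big(1+k/\log r+\Lambda(k,(\log r)/k)\big)$.
\end{theorem}

\begin{proof}
Let $T$ be an optimal trie with $N$ nodes. Both $\free$ and $\OPT_r$ are additive over instances on disjoint universes, so by taking copies we may assume $N\ge k$. We show that, for every power of two $\tau\ge1$, at most $2^{39\tau}$ orders achieve cost
\[
O\big(N(1+k/\tau+\Lambda(k,\tau/k))\big).
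\]
This proves the theorem for $r\ge2^{39}$, and Theorem~\ref{thm:inv} covers smaller $r$.

We lay out every set $P_v$. Its string will be a concatenation of blocks, each sorted by one fixed \emph{base order} on $U$.

\textbf{(i) Nested pieces.} Let $s_0=\min\{\tau,k\}$ and $L=\log\min\{s_0,k/s_0\}$, and put $s_\ell=s_0/2^\ell$ for $\ell\le L$. If $\tau\le\sqrt k$, then $s_L=1$, and we set $K=L$. Otherwise $s_L=k/a_L^2>1$, where $a_L=k/s_0$. In that case continue with
\[
a_\ell=2^{\max\{a_{\ell-1},\,\tau/k\}},\qquad s_\ell=\max\{1,k/a_\ell^2\}\qquad(\ell>L),
\]
up to the first index $K$ with $s_K=1$. The $a_\ell$ and $s_\ell$ are powers of two. At each step $a_\ell$ at least doubles and $s_\ell$ at least halves. Also $K-L\le1+\Lambda(k,\tau/k)$.

Identify each node with the edge into it. Split $T$ into level-$0$ pieces by Lemma~\ref{lem:pieces} with parameter $s_0$. For $\ell=1,\dots,K$, split each level-$(\ell-1)$ piece into level-$\ell$ pieces with parameter $s_\ell$. The number of level-$\ell$ pieces is at most
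\begin{equation}\label{eq:count}
1+\sum_{j\le\ell}N/s_j\le3N/s_\ell .
\end{equation}
Let $\Pi_\ell(v)$ be the level-$\ell$ piece containing $v$. It determines $\Pi_j(v)$ for all $j<\ell$, and $\Pi_K(v)=\{v\}$.

\textbf{(ii) The first $L$ levels.} For $1\le\ell\le L$, choose independent uniformly random maps $h_\ell:U\to[8s_\ell]$. Put $Y_0(v)=U$ and
\[
Y_\ell(v)=\{y\in Y_{\ell-1}(v):\ h_\ell(y)=h_\ell(x_u)\text{ for some }u\in\Pi_\ell(v)\}.
\]
This set contains all labels of $\Pi_\ell(v)$. A chunk that is not a label of $\Pi_j(v)$ passes the $j$th test with probability at most $\frac14$, and the tests are independent. Classifying the chunks of $P_v$ by the last $j\in[\ell]$, if any, for which they label an edge of $\Pi_j(v)$ gives
\begin{equation}\label{eq:survive}
\E|P_v\cap Y_\ell(v)|\le k4^{-\ell}+\sum_{j=1}^\ell2s_j4^{j-\ell}\le k4^{-\ell}+4s_\ell .
\end{equation}

Begin the string of $v$ with the blocks $P_v\cap(Y_{\ell-1}(v)\setminus Y_\ell(v))$ for $\ell=1,\dots,L$. The sets $P_v$ and $P_{\tp\Pi_\ell(v)}$ differ only inside $Y_\ell(v)$, where $P_{\mathrm{root}}=\emptyset$. So the string up to the end of block $\ell$ depends only on $\Pi_\ell(v)$, and that block is paid for at most once per level-$\ell$ piece.

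The next block is $P_v\cap Y_L(v)$ if $K=L$, and $P_{\tp\Pi_L(v)}\cap Y_L(v)$ if $K>L$. In both cases it depends only on $\Pi_L(v)$. By \eqref{eq:count} and \eqref{eq:survive}, the expected cost of all blocks so far is at most
\[
\sum_{\ell=1}^L\frac{3N}{s_\ell}\big(k4^{1-\ell}+8s_\ell\big)+\frac{3N}{s_L}\big(k4^{-L}+4s_L\big)
\le N\Big(\frac{15k}{s_0}+24L+12\Big).
\]
This is $O(N(1+k/\tau))$, because $L\le\log(k/s_0)$. Fix maps $h_\ell$ that meet the bound.

The sequence $(Y_1(v),\dots,Y_L(v))$ is determined by one subset of each $[8s_\ell]$, so it takes at most $2^{8\tau}$ values. If $K=L$, the strings are complete. Each is produced by the order that lists $Y_0\setminus Y_1,\dots,Y_{L-1}\setminus Y_L,Y_L$ in turn, and we are done. Assume now that $K>L$. The blocks so far then contain exactly the chunks of $P_{\tp\Pi_L(v)}$.

\textbf{(iii) The remaining levels.} For $\ell=L+1,\dots,K$, take the path from $\tp\Pi_{\ell-1}(v)$ to $\tp\Pi_\ell(v)$. It lies in $\Pi_{\ell-1}(v)$. Cut it into its intersections with level-$\ell$ pieces, and append their label sets, from the top down, as blocks of level $\ell$. Finish with $\{x_v\}$, counted as one more block of level $K$.

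Apart from this final block, each level-$\ell$ block comes from a segment ending at the top of a level-$\ell$ piece $\Pi$, namely the piece that the path to $v$ enters next. The whole string up to the end of that block is determined by $\Pi$. We charge the block, which has fewer than $2s_\ell$ chunks, to $\Pi$. By \eqref{eq:count} each level costs at most $6N$, and the final blocks cost at most $N$. The total cost is thus as claimed. It remains to produce these strings from few orders.

\textbf{(iv) Counting the orders.} Name the $i$th block of level $\ell>L$ by $(\ell,i)$. A path meets a piece in at most one segment, so Lemma~\ref{lem:pieces} gives $i\le2s_{\ell-1}/s_\ell$. Draw a random map $f$ that treats chunks independently, giving each possible name $(\ell,i)$ with probability $s_\ell/(8k)$ and the name $0$ otherwise. The nonzero names have total probability
\[
\sum_{\ell=L+1}^K\frac{2s_{\ell-1}}{8k}\le\frac{s_L}{2k}\le\frac12 .
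\]

Say that $f$ \emph{fits} $v$ if it is $0$ on $P_{\tp\Pi_L(v)}$ and gives every other chunk of $P_v$ the name of its block. The level-$\ell$ blocks of $v$ contain fewer than $2s_{\ell-1}$ chunks in all. Use $1-x\ge4^{-x}$ on $[0,\frac12]$, together with $\log(8k/s_\ell)\le5a_{\ell-1}+2\tau/k$. This gives
\[
\begin{split}
-\log\Pr[f\text{ fits }v]
&\le s_L+\sum_{\ell=L+1}^K\frac{2k}{a_{\ell-1}^2}\Big(5a_{\ell-1}+\frac{2\tau}k\Big)\\
&\le s_L+\frac{20k}{a_L}+8\tau\ \le\ 29\tau .
\end{split}
\]
Draw $k2^{29\tau}$ independent maps. A given node is fitted by none with probability at most $e^{-k}\le1/k$. Fix a choice for which at most $N/k$ nodes are not fitted.

For each sequence $(Y_1,\dots,Y_L)$ and each chosen $f$, form the order that lists $Y_0\setminus Y_1,\dots,Y_{L-1}\setminus Y_L$ and then $Y_L$. Inside $Y_L$, sort by $f$, with $0$ first and the other names in lexicographic order. Break all ties by the base order. Every fitted node gets its prescribed string from one of these orders. The other nodes use any of them, at a total extra cost of at most $N$. Since $k<\tau^2\le2^{2\tau}$, the number of orders is at most $2^{8\tau}\cdot k2^{29\tau}\le2^{39\tau}$.
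\end{proof}

\subsection{Interpretation}

For unit weights, Theorem~\ref{thm:exact} and \eqref{eq:trade} give the following values.

\begin{center}\small
\begin{tabular}{ll}\toprule
number of orders $r$ & worst-case ratio to the hierarchy optimum\\ \midrule
$1$ & $(k+1)/2-1/k$\\
$k^{\Theta(1)}$ & $\Theta(k/\log k)$\\
$2^{\Theta(\sqrt k)}$ & $\Theta(\sqrt k)$\\
$2^{\Theta(k)}$ & $\Theta(\log^*k)$\\
$2^{\Theta(k\log\log k)}$ & $\Theta(1)$\\ \bottomrule
\end{tabular}
\end{center}

The $\Omega(k/\log k)$ separation that \cite{HE26} proves against one order therefore holds against polynomially many. The ratio stays bounded as $k\to\infty$ exactly when $\log r=\Omega(k\log^{(j)}k)$ for some fixed number $j$ of iterated logarithms.

\section{Online Layout with a Reorder Window}

Suppose that requests arrive one at a time. An algorithm with window $W$ may hold at most $W$ unserved requests when the next one arrives. Serving a request fixes its string permanently, and the cost is that of the final trie. The adversary is oblivious, meaning that it fixes the sequence without seeing the algorithm's random choices.

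\begin{theorem}\label{thm:online}
For every $k\ge1$ and every finite $W\ge0$, the optimal randomised competitive ratio lies between $(k+3)/4$ and $(k+1)/2$. The upper bound holds for arbitrary weights, and the lower bound holds already for unit weights.
\end{theorem}

\begin{proof}
For the upper bound, use the order of Theorem~\ref{thm:inv}, drawing each key when its chunk first appears.

For the lower bound take $M$ disjoint $k$-sets. From each, form a chain $A_k\supset A_{k-1}\supset\dots\supset A_1$ by deleting uniformly random chunks, independently for each chain. Present the requests in $k$ rounds, largest sets first, visiting the chains in the same sequence in every round. Then $\free=Mk$.

Call a request \emph{late} if it is unserved when its successor in the chain arrives. A late request is held during at least $M$ of the $Mk$ arrivals, so at most $kW$ requests are late.

Let a request of size $i$ give credit $d/i$ to the depth-$d$ node on its path. The total credit is $M\sum_{i\le k}(i+1)/2=Mk(k+3)/4$. Discard the credit given by late requests and the credit received by nodes that late requests create. This removes at most $2k^3W$.

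Consider a depth-$d$ node created by a request $A_j$ that is not late. Its remaining credit comes from requests $A_i$ of the same chain with $d\le i\le j$. Conditionally on everything up to its creation, $A_i$ is a uniformly random $i$-subset of $A_j$. It contains the $d$ chunks of the node with probability $\binom id/\binom jd$. The expected credit of the node is thus at most
\[
\sum_{i=d}^j\frac di\binom id\Big/\binom jd=\sum_{i=d}^j\binom{i-1}{d-1}\Big/\binom jd=1 .
\]
So the expected number of nodes is at least $Mk(k+3)/4-2k^3W$. Some fixed input sequence achieves this bound. Let $M\to\infty$.
\end{proof}

\section{Related Work}

\textbf{Ordering for prefix caches.} The closest work is \cite{HE26}. The model, the identity \eqref{eq:he}, the equality $\glob=\free$ at $k=2$, and the previous bounds $\Omega(k/\log k)$ and $O(k)$ all come from there. Earlier, Liu et al.\ \cite{LIU25} studied LLM queries over tables. They showed that a fixed field order can lose a factor equal to the number of fields in \emph{prefix hit count}. That is a ratio of savings, and it does not imply a large ratio of costs.

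\textbf{Tries and Steiner arborescences.} Comer and Sethi \cite{CS77} proved several problems of minimising a trie by ordering its attributes NP-complete. With unit weights, $\free$ is the size of a minimum Steiner arborescence in the directed hypercube, a problem also known as Camin--Sokal parsimony. Mahapatra et al.\ \cite{MNN21} give parameterised algorithms for it, including a subset recursion in $3^m$ times polynomial time. These works concern computing an optimum, whereas we compare the optima of different classes of layouts.

\textbf{Random orderings.} A union bound showing that no order does much better than a random one goes back to Erd\H{o}s and Moon \cite{EM65} for tournaments. Lemma~\ref{lem:copies} is a case of the hypergraph method of \cite{NR78}, in the quantitative form used by Angel, Kechris and Lyons \cite{AKL14}. Sorting by exponential keys is the usual realisation of Luce's choice model \cite{LUC59}.

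\textbf{Multilevel decompositions.} The construction in Theorem~\ref{thm:rup} draws on three familiar devices. These are nested tree partitions \cite{FRE85}, hashed supersets in the manner of Bloom filters \cite{BLO70}, and rapidly shrinking block sizes, which also produce iterated logarithms in range-query structures \cite{AS87}.

\section{Conclusion}

The structure theorem describes the best layout when every request may have its own order. We have measured what is lost when the orders are limited. For unit weights, one order loses exactly $(k+1)/2-1/k$ in the worst case. Further orders reduce the loss only in proportion to the logarithm of their number, and $2^{O(k)}$ of them still leave an unbounded factor.

These results have limits. The exact constant and the upper bound in \eqref{eq:trade} are proved for unit weights, although all lower bounds apply to weighted instances as well. Theorems~\ref{thm:upper} and \ref{thm:rup} start from an optimal trie and do not compute one. The bounds are also worst-case statements, and they do not predict the gap on a particular retrieval trace.

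\subsection{Open Problems}

\begin{enumerate}
\item \textbf{Weights and one order.} For $k\ge3$, the weighted ratio is known here only within an additive $1/k$. Is it equal to $\rho_k$?
\item \textbf{Weights and many orders.} Does the upper bound in \eqref{eq:trade} hold for arbitrary weights?
\item \textbf{The online constant.} Where between $(k+3)/4$ and $(k+1)/2$ does the optimal competitive ratio lie?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{AS87} N.~Alon and B.~Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

\bibitem{AKL14} O.~Angel, A.~S. Kechris and R.~Lyons. Random orderings and unique ergodicity of automorphism groups. \emph{J. Eur. Math. Soc.} 16, 2014.

\bibitem{BLO70} B.~H. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Commun. ACM} 13, 1970.

\bibitem{CS77} D.~Comer and R.~Sethi. The complexity of trie index construction. \emph{J. ACM} 24, 1977.

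\bibitem{EM65} P.~Erd\H{o}s and J.~W. Moon. On sets of consistent arcs in a tournament. \emph{Canad. Math. Bull.} 8, 1965.

\bibitem{FRE85} G.~N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. \emph{SIAM J. Comput.} 14, 1985.

\bibitem{HE26} R.~He. Prefix sharing is a sorting problem. arXiv:2609.13692, version 2, 2026.

\bibitem{KWO23} W.~Kwon et al. Efficient memory management for large language model serving with PagedAttention. \emph{SOSP}, 2023.

\bibitem{LIU25} S.~Liu, A.~Biswal et al. Optimizing LLM queries in relational data analytics workloads. \emph{MLSys}, 2025. arXiv:2403.05821.

\bibitem{LUC59} R.~D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem{MNN21} S.~Mahapatra, M.~Narayanan and N.~S. Narayanaswamy. Parameterized algorithms for the Steiner arborescence problem on a hypercube. arXiv:2110.02830.

\bibitem{NR78} J.~Ne\v{s}et\v{r}il and V.~R\"odl. On a probabilistic graph-theoretical method. \emph{Proc. Amer. Math. Soc.} 72, 1978.

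\bibitem{SGL} L.~Zheng et al. SGLang: Efficient execution of structured language model programs. \emph{NeurIPS}, 2024.

\end{thebibliography}

\end{document}
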